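\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\textbf{Inexact Newton Methods of Optimal Order for Generalized Equations on Riemannian Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Newton method for a generalized equation $f(p)+F(p)\ni0$ on a Riemannian manifold uses one value and one derivative of $f$ per iteration. Under metric regularity it is known to admit a quadratically convergent sequence. We show that the same number of evaluations yields the order
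$\tau(s)=\min\{s,\max\{1+\sqrt2,\sqrt{s+2}\},\sqrt6\}$
when $f$ has H\"older smoothness $s>1$, and hence the order $\sqrt6$ when $f$ is smooth. This holds for every sequence generated by the proposed methods, for any retraction, and under metric subregularity alone. We also prove that no deterministic algorithm that alternates values and derivatives can guarantee a higher order in all dimensions, even with unlimited memory. The results apply to KKT systems with nonunique multipliers.
\end{abstract}

\section{Introduction}\label{sec:int}

Let $\M$ be an $n$-dimensional Riemannian manifold, let $f\colon\M\to\R^m$ be continuously differentiable, and let $F\colon\M\rightrightarrows\R^m$ be a set-valued mapping. The generalized equation
\begin{equation}\label{eq:GE}
f(p)+F(p)\ni0
\end{equation}
models systems of equations and inequalities, variational inequalities and optimality conditions. A constraint $p\in\Omega$ is included by letting $F$ be empty outside $\Omega$. We denote the solution set by $S$.

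Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} studied the inexact Newton iteration
\begin{equation}\label{eq:INM}
\big(f(p_k)+\D f(p_k)[v_k]+F(\exp_{p_k}v_k)\big)\cap R_k(p_k)\ne\emptyset,\qquad p_{k+1}=\exp_{p_k}v_k,
\end{equation}
where the sets $R_k(p_k)$ describe the admissible residuals. Their main results \cite[Theorems 3 and 5]{LSYZ} assume that $f+F$ is metrically regular at a solution $\bar p$ and that the residuals are suitably small. They assert that, from each nearby starting point, some sequence satisfying \eqref{eq:INM} converges linearly to $\bar p$, and quadratically if $\D f$ is Lipschitz continuous. The steps of that sequence are selected with reference to the unknown point $\bar p$.

The corresponding theory in linear spaces is in \cite{CDG,DR13,DR14}. There, metric regularity has been relaxed to an error bound, with the order remaining two; see Fischer \cite{Fischer} and, for maximal monotone $F$, Lee and Wright \cite{LW}. Roubal and Valdman \cite{RV} obtain orders up to three under metric regularity, but they evaluate second derivatives.

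An iteration of \eqref{eq:INM} spends one evaluation of $f$ and one of $\D f$. We ask how fast one can converge on this budget when the two evaluations may be made at different points. For $f$ of H\"older smoothness $s$, where $s=2$ means that $\D f$ is Lipschitz continuous, the answer is
\begin{equation}\label{eq:tau}
\tau(s)=\begin{cases}
s, & 1<s\le1+\sqrt2,\\
1+\sqrt2, & 1+\sqrt2\le s\le1+2\sqrt2,\\
\sqrt{s+2}, & 1+2\sqrt2\le s\le4,\\
\sqrt6, & s\ge4.
\end{cases}
\end{equation}
More precisely, we prove two things.
\begin{itemize}
\item The order $\tau(s)$ is attained for \eqref{eq:GE} under metric subregularity, with any retraction and with inexact subproblems (Theorems~\ref{teo:I} and \ref{teo:II}). The subproblems do not refer to a solution, and every generated sequence converges at this rate. Under the smoothness assumed in \cite{LSYZ} we recover its linear and quadratic rates. For every $s>2$ the order exceeds two.
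\item In dimension $n\ge3$, no deterministic algorithm that alternates evaluations of $f$ and $\D f$ can guarantee an order above $\tau(s)+49\,\tau(s)^{(3-n)/2}$ (Theorem~\ref{teo:lower}). This is so even for nonsingular equations, and for $s\ge4$ even for data that are analytic in a chart. Thus $\tau(s)$ is exactly the best order that is valid in all dimensions.
\end{itemize}

The placement of the evaluations in our methods is classical. For nonsingular equations in $\R^n$, Method~I reduces to the method of King \cite{King} and Werner \cite{Werner}. Method~II reduces to the sixth-order extension of Jarratt's method \cite{Jarratt} due to Cordero, Hueso, Mart\'inez and Torregrosa \cite{CHMT}. Those methods invert the derivative, which is not possible here. We use instead a penalized subproblem anchored at the previous estimate. The idea of controlling the residual and the step length together under an error bound comes from \cite{Fischer,FFH}.

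Limits on the order of iterations go back to \cite{BWW,KT,Woz}, and our proof uses a resisting oracle in the manner of \cite{BWW,NY}. Its new ingredient is Lemma~\ref{lem:alg}, which limits what can be gained from a special placement of the points. To our knowledge, the optimality of \eqref{eq:tau} is new even for $F\equiv\{0\}$ and $\M=\R^n$.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:sub} analyzes the subproblem. Convergence is proved in Section~\ref{sec:conv} and optimality in Section~\ref{sec:opt}. Section~\ref{sec:app} treats KKT systems, and Section~\ref{sec:con} concludes. Two elementary lemmas are proved in the Appendix.

\section{Preliminary}\label{sec:pre}

The manifold $\M$ is connected and complete, with distance $d$. Its open and closed balls are $\mathcal B_r(p)$ and $\mathcal B_r[p]$. We write $\|\cdot\|$ for the norms of tangent vectors, Euclidean vectors and linear maps, and $d_e$ for the Euclidean distance from a point to a set. An infimum over the empty set is $+\infty$.

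We fix a \emph{retraction} \cite{AMS}, that is, a smooth map $\rho\colon\mathcal T\M\to\M$ whose restrictions $\rho_p$ to $\mathcal T_p\M$ satisfy $\rho_p(0)=p$ and $\D\rho_p(0)=\id$. The exponential map is an example. Put
\[
f_p\coloneqq f\circ\rho_p,\qquad \delta_p(v)\coloneqq d(\rho_p(v),S).
\]
Since $\D f_p(v)=\D f(\rho_p(v))\circ\D\rho_p(v)$, computing $\D f_p(v)$ takes one evaluation of $\D f$.

Let $s=j+\alpha$ with $j\ge1$ an integer and $0<\alpha\le1$. A function is of class $\mathcal H^s$ if it is of class $C^{j,\alpha}$ in smooth charts. Thus $\mathcal H^2$ is the class used in \cite[Theorem 5]{LSYZ}. Locally, $\mathcal H^s\subset\mathcal H^{s'}$ for $s'\le s$.

A sequence converges to $p^*$ with \emph{order} $\tau>1$ if $d(p_k,p^*)\le\beta^{\tau^k}$ for some $\beta\in(0,1)$ and all large $k$. This is an R-order, counted per iteration.

\section{Metric Subregularity and the Subproblem}\label{sec:sub}

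Throughout, $\Phi\coloneqq f+F$ and $\bar p\in S$.

\begin{definition}\label{def:sub}
Suppose that $\gph\Phi$ has a closed intersection with some closed neighborhood of $(\bar p,0)$. The mapping $\Phi$ is \emph{metrically subregular} at $\bar p$ for $0$ with constant $\sigma>0$ if
\[
d(p,S)\le\sigma\,d_e(0,\Phi(p))\quad\text{for all $p$ near $\bar p$}.
\]
It is \emph{metrically regular} there with constant $\sigma$ if $d(p,\Phi^{-1}(x))\le\sigma\,d_e(x,\Phi(p))$ for all $(p,x)$ near $(\bar p,0)$.
\end{definition}

Subregularity is the case $x=0$ of regularity. It does not ensure that a linearized inclusion has a solution, so we minimize a penalized residual. Fix a parameter $\lambda>0$. Given $p\in\M$, an anchor $w\in\mathcal T_p\M$, an affine map $L\colon\mathcal T_p\M\to\R^m$ and a nonempty compact set $R\subset\R^m$, define
\begin{align*}
\psi(v)&\coloneqq\inf\{\|y-u\|\colon y\in L(v)+F(\rho_p(v)),\ u\in R\},\\
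\cN_p(w,L,R)&\coloneqq\argmin_{v\in\mathcal T_p\M}\{\psi(v)+\lambda\|v-w\|\}.
\end{align*}
The size of $R$ is measured by $[R]\coloneqq\max_{u\in R}\|u\|+\min_{u\in R}\|u\|$.

\begin{lemma}\label{lem:step}
Let $\Phi$ be metrically subregular at $\bar p$ for $0$ with constant $\sigma$. Let $\kappa>1$ and $\mu>0$ satisfy $\kappa\sigma(\lambda+\mu)<1$, and take $\Delta$ from Lemma~\ref{lem:geo}. There is $\varepsilon>0$ with the following property. Suppose that $e\coloneqq f_p-L$ is $\mu$-Lipschitz on $\{\|v\|\le\Delta\}$ and that $d(p,\bar p)$, $\|w\|$, $\|e(w)\|$ and $[R]$ are at most $\varepsilon$. Then $\cN_p(w,L,R)$ is nonempty, and each of its elements $v$ satisfies $\|v\|\le\Delta$ and
\begin{align}
\lambda\|v-w\|&\le\kappa(\lambda+\mu)\,\delta_p(w)+\|e(w)\|+[R],\label{eq:len}\\
\delta_p(v)&\le\frac{\sigma}{1-\kappa\sigma(\lambda+\mu)}\big(2\|e(v)\|+[R]\big).\label{eq:dist}
\end{align}
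If $\Phi$ is metrically regular with constant $\sigma$, then $\cN_p(w,L,R)$ consists of the solutions of
\begin{equation}\label{eq:exact}
\big(L(v)+F(\rho_p(v))\big)\cap R\neq\emptyset
\end{equation}
that are nearest to $w$, and these satisfy
\begin{equation}\label{eq:distreg}
\delta_p(v)\le\sigma\big(\|e(v)\|+\max_{u\in R}\|u\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Note that $L(v)+F(\rho_p(v))=\Phi(\rho_p(v))-e(v)$. Let $\|v\|=O(\varepsilon)$. For small $\varepsilon$, local closedness gives a point of $S$ nearest to $\rho_p(v)$. By Lemma~\ref{lem:geo}, this point is $\rho_p(v^\sharp)$ with $\|v^\sharp\|\le\Delta$ and $\|v^\sharp-v\|\le\kappa\delta_p(v)$. Since $0\in\Phi(\rho_p(v^\sharp))$,
\begin{equation}\label{eq:sharp}
\psi(v^\sharp)+\lambda\|v^\sharp-v\|\le\|e(v)\|+\min_{u\in R}\|u\|+\kappa(\lambda+\mu)\,\delta_p(v).
\end{equation}

The subproblem amounts to minimizing $\|y-e(v)-u\|+\lambda\|v-w\|$ over triples $(v,y,u)$ with $y\in\Phi(\rho_p(v))$ and $u\in R$. By \eqref{eq:sharp} at $w$, the infimum is at most the right side of \eqref{eq:len}, which is $O(\varepsilon)$. Triples whose value is within $\varepsilon$ of the infimum have $\|v\|,\|y\|=O(\varepsilon)$, so they form a compact set. This proves existence, $\|v\|\le\Delta$ and \eqref{eq:len}.

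Let $(v,y,u)$ be optimal. The triangle inequality gives
\begin{equation}\label{eq:slope}
\psi(v)\le\psi(v')+\lambda\|v'-v\|\quad\text{for all }v'.
\end{equation}
Subregularity gives
\begin{equation}\label{eq:res}
\delta_p(v)\le\sigma\|y\|\le\sigma\big(\psi(v)+\|e(v)\|+\|u\|\big).
\end{equation}
Bounding $\psi(v)$ by \eqref{eq:slope} with $v'=v^\sharp$ and by \eqref{eq:sharp}, we obtain \eqref{eq:dist}.

Under metric regularity there is $v'$ with $u+e(v)\in\Phi(\rho_p(v'))$ and $\|v'-v\|\le\kappa\sigma\psi(v)$. Then $\psi(v')\le\|e(v)-e(v')\|\le\mu\|v'-v\|$, and \eqref{eq:slope} yields $\psi(v)\le\kappa\sigma(\lambda+\mu)\psi(v)$. Hence $\psi(v)=0$ and $y-e(v)=u$, so $v$ solves \eqref{eq:exact}. The objective equals $\lambda\|v-w\|$ on the solutions of \eqref{eq:exact}, which identifies the minimizers. Finally, \eqref{eq:res} gives \eqref{eq:distreg}.
\end{proof}

Thus, under the hypothesis of \cite{LSYZ}, our subproblems are inclusions of the same form as \eqref{eq:INM}.

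\section{Convergence}\label{sec:conv}

In this section $d_k\coloneqq d(p_k,S)$, and all residual sets are nonempty and compact. The choice $\{0\}$ is always admissible. The letter $C$ denotes constants that do not depend on $k$, on $p_0$ or on the choice of minimizers.

The first method evaluates the derivative at the midpoint of a predicted step.

\medskip
\noindent\textbf{Method I.} For $k=0,1,\ldots$, with $p=p_k$:
\begin{enumerate}
\item Evaluate $f(p)$. If $k=0$, set $w_0=0$. Otherwise choose
\[
w_k\in\cN_p\big(0,\ f(p)+M_k[\,\cdot\,],\ R_k(p)\big).
\]
\item Evaluate $A_k=\D f_p(w_k/2)$ and choose
\[
v_k\in\cN_p\big(w_k,\ f(p)+A_k[\,\cdot\,],\ R_k(p)\big).
\]
\item Set $p_{k+1}=\rho_p(v_k)$ and $M_{k+1}=A_k\circ\D\rho_p(v_k)^{-1}$.
\end{enumerate}

\begin{theorem}\label{teo:I}
Let $\Phi$ be metrically subregular at $\bar p$ for $0$ with constant $\sigma$, and let $\sigma\lambda<1$.
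\begin{enumerate}
\item[(i)] Suppose that $[R_k(p)]\le\iota\,d(p,S)$ for all $k$ and all $p$ near $\bar p$, where $\sigma(\lambda+\iota)<1$. Then there are $r>0$ and $\theta\in(0,1)$ such that Method~I is well defined for every $p_0\in\mathcal B_r(\bar p)$. Every sequence it generates converges to some $p^*\in S$, and
\begin{equation}\label{eq:lin}
d_{k+1}\le\theta d_k,\qquad d_k\le d(p_k,p^*)\le Cd_k.
\end{equation}
If $\Phi$ is metrically regular with constant $\sigma$, it is enough that $\max_{u\in R_k(p)}\|u\|\le\iota\,d(p,S)$ with $\sigma\iota<1$.
\item[(ii)] Let $f$ be of class $\mathcal H^s$ near $\bar p$, and put $\tau=\min\{s,1+\sqrt2\}$. Suppose instead that $[R_k(p)]\le\iota\,d(p,S)^\tau$, with any $\iota\ge0$. Then the conclusions of (i) hold, and
\[
d(p_{k+1},p^*)\le C\,d(p_k,p^*)^{\min\{s,2\}},\qquad d(p_k,p^*)\le(Cd_0)^{\tau^{k-1}},\qquad Cd_0<1.
\]
\end{enumerate}
\end{theorem}

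\begin{proof}
(i) Take $\kappa\in(1,2]$ and $\mu\in(0,\lambda]$ with $\kappa\sigma(\lambda+\mu)<1$; they will be restricted further below. Suppose that $p=p_k$ is close to $\bar p$ and, if $k\ge1$, that $\|M_k-\D f(p)\|\le\mu/2$. The two model errors are
\[
\tilde e(v)=f_p(v)-f(p)-M_k[v],\qquad e(v)=f_p(v)-f(p)-A_k[v].
\]
Both vanish at $0$.

By Lemma~\ref{lem:geo}, $\tilde e$ is $\mu$-Lipschitz on $\{\|v\|\le\Delta\}$. So $w_k$ exists, and \eqref{eq:len} gives $\|w_k\|\le(4+\iota/\lambda)d_k$. Hence $e$ is also $\mu$-Lipschitz on that ball, with $\|e(w_k)\|\le\lambda\|w_k\|$ and $\delta_p(w_k)\le d_k+2\|w_k\|$. A second application of Lemma~\ref{lem:step} shows that $v_k$ exists and that
\begin{equation}\label{eq:steps}
\|w_k\|,\ \|v_k\|\le C_1d_k,
\end{equation}
where $C_1$ depends only on $\iota/\lambda$. By \eqref{eq:dist},
\[
d_{k+1}\le\theta d_k,\qquad\theta\coloneqq\frac{\sigma(2\mu C_1+\iota)}{1-\kappa\sigma(\lambda+\mu)}.
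\]
Since $\sigma(\lambda+\iota)<1$, we can fix $\kappa$ and $\mu$ so that $\theta<1$. In the metrically regular case we have $[R_k(p)]\le2\iota d_k$, so \eqref{eq:steps} still holds. Then \eqref{eq:distreg} gives the factor $\theta=\sigma(\mu C_1+\iota)$, which is below one for small $\mu$.

The chain rule gives
\begin{equation}\label{eq:M}
M_{k+1}-\D f(p_{k+1})=\big(\D f_p(w_k/2)-\D f_p(v_k)\big)\circ\D\rho_p(v_k)^{-1}.
\end{equation}
This has norm at most $\kappa\mu/4\le\mu/2$. Also $d(p_{k+1},p_k)\le2C_1d_k$. By induction, if $r$ is small, all iterates stay within distance $r+2C_1r/(1-\theta)$ of $\bar p$ and the estimates above hold for every $k$. Summing the steps gives convergence and \eqref{eq:lin}. The limit lies in $S$ because $S$ is closed near $\bar p$.

(ii) Near $\bar p$, the residual condition of (i) holds with an arbitrarily small constant, so (i) applies. We may assume $s=\tau$. By \eqref{eq:Q0} and \eqref{eq:steps}, $\|e(v_k)\|\le Cd_k^{\min\{\tau,2\}}$. Therefore \eqref{eq:dist} gives $d_{k+1}\le Cd_k^{\min\{\tau,2\}}$. Together with \eqref{eq:lin}, this proves the first estimate, and also the second when $\tau\le2$.

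Let $\tau>2$ and $k\ge1$. By \eqref{eq:M} and \eqref{eq:Q0}, $\|M_k-\D f(p_k)\|\le Cd_{k-1}$. Hence $\|\tilde e(w_k)\|\le Cd_{k-1}d_k$, and \eqref{eq:dist} gives $\delta_p(w_k)\le Cd_{k-1}d_k$. The midpoint estimate \eqref{eq:Q1} gives $\|e(w_k)\|\le Cd_k^\tau$. Because the second subproblem is anchored at $w_k$, \eqref{eq:len} now yields
\[
\|v_k-w_k\|\le Cd_{k-1}d_k.
\]
On the segment from $w_k$ to $v_k$ we have $\|\D e\|\le Cd_k$. So \eqref{eq:dist} gives
\[
d_{k+1}\le C\max\{d_k^\tau,\ d_k^2d_{k-1}\}.
\]
Put $a_k=C'd_k$ with $C'$ large, and decrease $r$ so that $a_0<1$. Then $d(p_k,p^*)\le a_k$, $a_1\le a_0$ and $a_{k+1}\le\max\{a_k^\tau,a_k^2a_{k-1}\}$. Since $\tau^2\le2\tau+1$, induction gives $a_k\le a_0^{\tau^{k-1}}$.
\end{proof}

For smoother $f$ it is better to group the iterations in pairs. Each pair uses two values and two derivatives.

\medskip
\noindent\textbf{Method II.} For $k=0,2,4,\ldots$, with $p=p_k$:
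\begin{enumerate}
\item Evaluate $A=\D f(p)$ and $f(p)$. Put $L_1(v)=f(p)+A[v]$, choose $v_1\in\cN_p(0,L_1,R_k^1(p))$, and set $p_{k+1}=\rho_p(v_1)$.
\item Evaluate $A'=\D f_p(\tfrac23v_1)$. Put $M=\tfrac32A'-\tfrac12A$ and
\[
L_2(v)=f(p)+\tfrac14(A+3A')[v_1]+M[v-v_1],
\]
and choose $v_2\in\cN_p(v_1,L_2,R_k^2(p))$.
\item Evaluate $f_p(v_2)$. Put $L_3(v)=f_p(v_2)+M[v-v_2]$, choose $v_3\in\cN_p(v_2,L_3,R_k^3(p))$, and set $p_{k+2}=\rho_p(v_3)$.
\end{enumerate}

\begin{theorem}\label{teo:II}
Suppose that the following conditions hold:
\begin{enumerate}
\item[(i)] $\Phi$ is metrically subregular at $\bar p$ for $0$ with constant $\sigma$, and $\sigma\lambda<1$;
\item[(ii)] $f$ is of class $\mathcal H^s$ near $\bar p$, where $3\le s\le4$;
\item[(iii)] for some $\iota\ge0$, all even $k$ and all $p$ near $\bar p$,
\[
[R_k^1(p)]\le\iota\,d(p,S)^2,\qquad[R_k^2(p)]\le\iota\,d(p,S)^s,\qquad[R_k^3(p)]\le\iota\,d(p,S)^{s+2}.
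\]
\end{enumerate}
Then there is $r>0$ such that Method~II is well defined for every $p_0\in\mathcal B_r(\bar p)$. Every sequence it generates converges to some $p^*\in S$, and
\[
d(p_{k+2},p^*)\le C\,d(p_k,p^*)^{s+2}\quad\text{for all even }k.
\]
Moreover, $d(p_k,p^*)\le(Cd_0)^{\tau^{k-1}}$ for all $k$, where $\tau=\sqrt{s+2}$ and $Cd_0<1$.
\end{theorem}

\begin{proof}
Fix $\kappa$ and $\mu$ as in Lemma~\ref{lem:step}. Let $k$ be even, let $p=p_k$ be close to $\bar p$, and put $e_j=f_p-L_j$. By Lemma~\ref{lem:geo}, $e_1$ is $\mu$-Lipschitz on $\{\|v\|\le\Delta\}$. So are $e_2$ and $e_3$ once $\|v_1\|\le\Delta$, because $\|\D f_p(v)-M\|\le(\frac32+\frac12)\frac\mu4$. We apply Lemma~\ref{lem:step} three times.

First, $e_1(0)=0$ and $\|e_1(v)\|\le C\|v\|^2$. Hence
\[
\|v_1\|\le Cd_k,\qquad\delta_p(v_1)\le Cd_k^2.
\]
Second, \eqref{eq:Q2} gives $\|e_2(v_1)\|\le Cd_k^s$, while \eqref{eq:Q0} and \eqref{eq:Q3} give
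\begin{equation}\label{eq:De}
\|\D e_2(v)\|=\|\D f_p(v)-M\|\le C\big(d_k^2+\|v-v_1\|\big).
\end{equation}
By \eqref{eq:len}, $\|v_2-v_1\|\le Cd_k^2$. Thus $\|e_2(v_2)\|\le C(d_k^s+d_k^4)$, and \eqref{eq:dist} gives $\delta_p(v_2)\le Cd_k^s$.

Third, $e_3(v_2)=0$, so \eqref{eq:len} gives $\|v_3-v_2\|\le Cd_k^s$. Since $\D e_3=\D e_2$, \eqref{eq:De} gives $\|e_3(v_3)\|\le Cd_k^{s+2}$. By \eqref{eq:dist},
\[
d_{k+2}\le Cd_k^{s+2}.
\]
Both $p_{k+1}$ and $p_{k+2}$ lie within $Cd_k$ of $p_k$. For small $r$, induction shows that $d_{k+2}\le d_k/2$ and that the iterates stay near $\bar p$. They converge to some $p^*\in S$, and $d(p_k,p^*),\,d(p_{k+1},p^*)\le Cd_k$ for even $k$. Both assertions follow.
\end{proof}

Method~I for $s\le1+2\sqrt2$ and Method~II for larger $s$ attain the order \eqref{eq:tau}. Two differences from \cite{LSYZ} should be noted. First, the number of evaluations is the same as in \eqref{eq:INM}, but the methods solve on average two and one and a half subproblems per iteration, respectively. Second, the limit is a solution near $\bar p$, and the residuals are measured against $d(p,S)$. If $\bar p$ is isolated, then $p^*=\bar p$ and $d(p,S)=d(p,\bar p)$ near $\bar p$, as in \cite{LSYZ}.

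\section{Optimality of the Order}\label{sec:opt}

An \emph{alternating algorithm} is a deterministic rule that queries points of $\M$ one at a time. It receives in turn the value of $f$ and the derivative of $f$ at the queried point, beginning with either. Each query may depend arbitrarily on all earlier answers. After $2k$ answers the algorithm outputs a point $p_k$. It knows $F$, and its memory and computing power are unlimited. Iteration \eqref{eq:INM} and Methods~I and II are of this kind once zero residuals and a rule for selecting the steps are fixed.

Let $\mathbb B$ be the closed unit ball of $\R^n$. Fix $p_0\in\M$ and a smooth, compactly supported map $\varphi$ from $\M$ into the interior of $\mathbb B$ such that $\varphi(p_0)=0$ and $\D\varphi(p_0)$ is invertible. A chart multiplied by a cutoff function will do.

\begin{theorem}\label{teo:lower}
Let $n\ge3$, $s>1$ and $T=\tau(s)+49\,\tau(s)^{(3-n)/2}$. For every alternating algorithm and every $\eta>0$ there is $g\colon\mathbb B\to\R^n$, of $\mathcal H^s$ norm at most $\eta$, such that the problem with $f=\varphi+g\circ\varphi$ and $F\equiv\{0\}$ has the following properties:
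\begin{enumerate}
\item[(i)] it has a solution $\bar p\in\mathcal B_\eta(p_0)$ at which $\D f(\bar p)$ is invertible;
\item[(ii)] for some $\beta\in(0,1)$, the outputs satisfy $d(p_k,S)\ge\beta^{T^k}$ for all $k$.
\end{enumerate}
If $s\ge4$, then $g$ can be taken real analytic.
\end{theorem}

The proof rests on three lemmas. Since $\tau$ is constant on $[1+\sqrt2,1+2\sqrt2]$ and on $[4,\infty)$, it suffices to treat
\[
s\in(1,1+\sqrt2)\cup[1+2\sqrt2,4],
\]
provided that $g$ is small in an analytic norm when $s=4$. We assume this range from now on and write $\tau=\tau(s)$.

We use a Banach algebra $X$ of real functions on $\mathbb B$. For $s<4$ it is $\mathcal H^s(\mathbb B)$, with a large multiple of the usual norm. For $s=4$ it consists of the power series $\sum a_{\mathbf j}x^{\mathbf j}$ with finite norm $\sum|a_{\mathbf j}|2^{|\mathbf j|}$; this space embeds continuously in every H\"older space on $\mathbb B$. In both cases $\|\cdot\|_X$ is submultiplicative and dominates the supremum and the Lipschitz constant. For $s<4$ and $\chi\in C_c^\infty(\R)$ we also have
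\begin{equation}\label{eq:bump}
\|H^s\chi(h/H)\|_X\le C_\chi\qquad\text{whenever }\|h\|_X\le1,\ 0<H\le1.
\end{equation}
This follows from the chain rule, because the functions $H^s\chi(\cdot/H)$ are bounded in $\mathcal H^s(\R)$.

Consider queries $x_0,x_1,\ldots\in\mathbb B$, with values returned at even indices and derivatives at odd ones. Define closed subspaces of $X$ by
\begin{align*}
\cI_i&=\{h\colon h(x_j)=0\text{ for all }j\le i\},\\
\cJ_i&=\{h\colon h(x_j)=0\text{ for odd }j\le i\},\\
\cG_i&=\{h\colon h(x_j)=0\text{ for even }j\le i,\ \ \nabla h(x_j)=0\text{ for odd }j\le i\}.
\end{align*}
All three equal $X$ for $i<0$. The space $\cG_i$ consists of the perturbations that the queries up to $x_i$ cannot detect. It is closed under products and contains $\cI_i\cdot\cJ_i$.

For a subspace $Y\subset X$ and $z\in\mathbb B$, let
\[
|Y|_z=\sup\{|h(z)|\colon h\in Y,\ \|h\|_X\le1\}.
\]
This is a $1$-Lipschitz function of $z$ with values in $[0,1]$. For a given $z$ we write $I_i=|\cI_i|_z$, $J_i=|\cJ_i|_z$ and $G_i=|\cG_i|_z$. These sequences are nonincreasing, and
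\begin{equation}\label{eq:basic}
J_i\ge I_i,\qquad G_i\ge I_iJ_i,\qquad J_{i+1}=J_i\ \text{ for odd }i.
\end{equation}
Below, $c\in(0,1)$ and $C$ denote constants that depend only on $n$, $s$ and the number $\eta_0$ of the next lemma.

\begin{lemma}\label{lem:adv}
Let $0<\eta_0\le1/10$. Consider a deterministic rule that determines $x_i\in\mathbb B$ and $y_i\in\R^n$ from the answers at $x_0,\ldots,x_{i-1}$. There is a map $\tilde f=\id+\sum_ia_ig_i$, with $a_i\in\R^n$, $\sum_i\|a_i\|\le5\eta_0$ and $\|g_i\|_X\le1$, that has a zero $z$ with $\|z\|\le2\eta_0$ and the following property. When the rule is run on $\tilde f$, the numbers $I_i$ and $G_i$ at $z$ are positive, and for all $i\ge0$
\begin{equation}\label{eq:adv}
\|y_i-z\|\ge c\,10^{-i}G_{i-1},\qquad I_i\ge c\,10^{-i}G_{i-1}I_{i-n}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_i=10^{-i}\eta_0$, $\tilde f_0=\id$ and $z_0=0$. Suppose that $\tilde f_i$ is $2$-Lipschitz and that $\tilde f_i(z_i)=0$. Its answers at $x_0,\ldots,x_{i-1}$ determine $x_i$ and $y_i$. Set $\varepsilon_i=\eta_i|\cG_{i-1}|_{z_i}$; we check below that $\varepsilon_i>0$.

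Choose a hyperplane $\Pi_i$, with unit normal $u_i$, through the at most $n$ points $x_j$ with $i-n<j\le i$. Consider the three points $z_i$ and $z_i\pm\varepsilon_iu_i$. At most one is at distance less than $\varepsilon_i/2$ from $\Pi_i$, and at most one is at distance less than $\varepsilon_i/2$ from $y_i$. Let $z_{i+1}$ be a remaining point.

By the Lipschitz property, $|\cG_{i-1}|_{z_{i+1}}$ lies between $(1-\eta_i)\varepsilon_i/\eta_i$ and $(1+\eta_i)\varepsilon_i/\eta_i$. Hence $\varepsilon_{i+1}\le\varepsilon_i/5$, and there is $g_i\in\cG_{i-1}$ with $\|g_i\|_X\le1$ and $g_i(z_{i+1})\ge\varepsilon_i/(2\eta_i)$. Put
\[
a_i=-\tilde f_i(z_{i+1})/g_i(z_{i+1}),\qquad\tilde f_{i+1}=\tilde f_i+a_ig_i.
\]
Then $\tilde f_{i+1}(z_{i+1})=0$ and $\|a_i\|\le4\eta_i$. Since $\sum_j4\eta_j\le5\eta_0\le1/2$, the map $\tilde f_{i+1}$ is $2$-Lipschitz. The answers at $x_0,\ldots,x_{i-1}$ are unchanged.

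The moves after $z_{i+1}$ have total length at most $\varepsilon_i/4$. So every $z_l$ with $l>i$ is at distance at least $\varepsilon_i/4$ from $\Pi_i$ and from $y_i$. In particular, the function $\prod_{j\le i}\|\cdot-x_j\|^2$, which belongs to $\cI_i\cap\cG_i$, does not vanish at $z_{i+1}$. This gives $\varepsilon_{i+1}>0$, and clearly $\varepsilon_0>0$.

Let $\tilde f$ and $z$ be the limits. Then $\tilde f(z)=0$ and $\|z\|\le\frac54\eta_0$. The components of $\tilde f-\tilde f_i$ lie in $\cG_{i-1}$, so the rule run on $\tilde f$ produces the same points $x_i$ and $y_i$. The product above shows that $I_i,G_i>0$. Moreover, $G_{i-1}\le\varepsilon_i/\eta_i+\frac54\varepsilon_i\le2\varepsilon_i/\eta_i$. Therefore the distances from $z$ to $y_i$ and to $\Pi_i$ are at least $\eta_iG_{i-1}/8$. Finally, the affine function $\langle u_i,\cdot-x_i\rangle$ has norm at most $C$, and multiplication by it maps $\cI_{i-n}$ into $\cI_i$. This proves \eqref{eq:adv}.
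\end{proof}

The next lemma holds for arbitrary queries and any point $z$. It shows that one derivative cannot make both $J_{i+2}$ and $G_{i+2}$ very small.

\begin{lemma}\label{lem:alg}
Let $i\ge1$ be odd.
\begin{enumerate}
\item[(a)] If $0<B\le H\le J_i$ and $B\le I_{i+1}$, then
\[
J_{i+2}\ge c\min\{B,H^2\}\quad\text{or}\quad G_{i+2}\ge cB\min\{B,H^2\}.
\]
\item[(b)] If in addition $s\ge3$, $H\le I_i$ and $H^{3/2}\le B\le G_i$, then one of the following holds:
\begin{enumerate}
\item[(b1)] $s<4$ and $J_{i+2}\ge cB$, or $s=4$ and $J_{i+2}\ge cB^2/H$;
\item[(b2)] $G_{i+2}\ge cBH^2$;
\item[(b3)] $J_{i+2}\ge cH^2$ and $G_{i+2}\ge cH^s$;
\item[(b4)] $s=4$ and $G_{i+1}\ge cH^2$.
\end{enumerate}
\item[(c)] If $s<4$, then $G_{i+2}\ge cI_{i+1}^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) together. Halving $H$ and $B$ preserves the hypotheses and affects only the constants. So we may choose $h\in\cJ_i$ and $t\in\cI_{i+1}$, of norm at most one, with $h(z)=H$ and $t(z)=B$. For (b) we choose $h\in\cI_i$. Put
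\[
\xi=h(x_{i+1}),\qquad\alpha=h(x_{i+2}),\qquad J=J_{i+2}.
\]
If $J\ge B/100$, then (a) and (b1) hold. Assume $J<B/100$. Then $\alpha\ne0$, since otherwise $h\in\cJ_{i+2}$ and $J\ge H$. Put
\[
\nu=t(x_{i+2})/\alpha,\qquad\ell=t-\nu h\in\cJ_{i+2}.
\]
We have $|B-\nu H|=|\ell(z)|\le(1+|\nu|)J$. As $B\le H$, this forces $|\nu|\le2$. Hence
\begin{equation}\label{eq:nu}
\|\ell\|_X\le3,\qquad|\ell(z)|\le3J\le0.03B,\qquad0.97B\le\nu H\le1.03B.
\end{equation}

\emph{Case 1: $\alpha\ge0.9H$.} Let
\[
g=t\,\big(4\nu h-2\nu h^2/\alpha-t\big)\in\cI_{i+1}\cdot\cJ_{i+1}\subset\cG_{i+1}.
\]
As a polynomial in $(h,t)$, it has a critical point at $(\alpha,\nu\alpha)$. Thus $\nabla g(x_{i+2})=0$ and $g\in\cG_{i+2}$. By \eqref{eq:nu},
\[
g(z)\ge\big(0.97\cdot\tfrac{16}9-1\big)B^2\ge\tfrac12B^2,\qquad\|g\|_X\le C\max\{1,B/H^2\}.
\]
So $G_{i+2}\ge cB\min\{B,H^2\}$. This gives (a), and it gives (b2) under the hypotheses of (b).

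\emph{Case 2: $\alpha<0.9H$.} The function $h^2-\alpha h\in\cJ_{i+2}$ has norm at most $2$ and value at least $H^2/10$ at $z$. Hence $J\ge H^2/20$, which completes the proof of (a). For (b), note that $h$ and $\ell$ vanish at $x_0,\ldots,x_i$, that $\ell(x_{i+1})=-\nu\xi$, and that $\ell(x_{i+2})=0$. There are three subcases.

\emph{Case 2.1: $s<4$.} Fix a smooth $\chi\colon\R\to[0,1]$, supported in $(0.9,1.1)$, with $\chi(1)=1$. Put $\zeta=\chi(\xi/H)/(\nu\xi)^2$, with $\zeta=0$ if $\xi=0$. By \eqref{eq:nu}, $0\le\zeta\le2/B^2$. Let
\[
g=H^s\big(\chi(h/H)-\zeta\ell^2\big).
\]
It vanishes at $x_{i+1}$, and it vanishes together with its gradient at $x_0,\ldots,x_i$ and at $x_{i+2}$. So $g\in\cG_{i+2}$. We have $g(z)\ge H^s/2$ by \eqref{eq:nu}. We have $\|g\|_X\le C$ by \eqref{eq:bump}, because $H^s\le H^3\le B^2$. Thus (b3) holds.

\emph{Case 2.2: $s=4$ and $|\xi|\le2H^2/B$.} We may assume $J\le B^2/(200H)$, since otherwise (b1) holds. Let
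\[
g=(h^2-\alpha h)^2-(\xi-\alpha)^2\ell^2/\nu^2.
\]
It has the same vanishing properties as in Case~2.1, so $g\in\cG_{i+2}$. Since $H-\alpha\ge H/10$,
\[
|\xi-\alpha|\le3H^2/B+(H-\alpha)\le31\,(H/B)(H-\alpha).
\]
With \eqref{eq:nu} this gives
\[
|\xi-\alpha|\,|\ell(z)|/\nu\le96\,J\,(H/B)^2(H-\alpha)\le\tfrac12H(H-\alpha).
\]
Therefore
\[
g(z)\ge\tfrac34H^2(H-\alpha)^2,\qquad\|g\|_X\le4+C(H/B)^4(H-\alpha)^2.
\]
It follows that $G_{i+2}\ge c\min\{H^4,B^4/H^2\}=cH^4$, which is (b3).

\emph{Case 2.3: $s=4$ and $|\xi|>2H^2/B$.} Choose $q\in\cG_i$ with $\|q\|_X\le1$ and $q(z)=B$, and put $\zeta=q(x_{i+1})$.

If $|\zeta|\le B\xi^2/(2H^2)$, let $g=\xi^2q-\zeta h^2\in\cG_{i+1}$. Then $g(z)\ge B\xi^2/2$, and $\|g\|_X\le\frac32B\xi^2/H^2$ because $B\ge H^2$.

Otherwise $|\zeta|\ge2H^2/B\ge2B$. Let $g=q^2-\zeta q\in\cG_{i+1}$. Then $|g(z)|\ge B|\zeta|/2\ge H^2$ and $\|g\|_X\le2$.

In both situations $G_{i+1}\ge H^2/3$, which is (b4).

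\smallskip
(c) We may assume $I_{i+1}>0$. Take $t\in\cI_{i+1}$ with $\|t\|_X\le1$ and $t(z)=B\coloneqq I_{i+1}/2$. If $t(x_{i+2})/B\notin[0.9,1.1]$, let $\chi$ be as in Case~2.1. Otherwise let $\chi$ be a fixed smooth function supported in $(0.5,1.5)$ and equal to one on $[0.8,1.2]$. In either case $B^s\chi(t/B)$ lies in $\cG_{i+2}$ and has the value $B^s$ at $z$. Now apply \eqref{eq:bump}.
\end{proof}

We turn these alternatives into an invariant. For odd $i\ge1$ and $\omega\in(0,1]$, define a property $P_i(\omega)$ as follows. If $s<1+\sqrt2$, it means $G_i\ge\omega$. If $1+2\sqrt2\le s\le4$, put $\gamma=1/(\tau-1)$; then it means that at least one of the following holds:
\begin{align}
&J_i^2\ge\omega^{1+\gamma},\qquad G_i\ge\omega^{1+\gamma},\qquad J_iG_i\ge\omega^\tau;\tag{P1}\\
&I_i\ge\omega,\qquad G_i\ge\omega^{2\gamma}.\tag{P2}
\end{align}
In this second range $\tau^2=s+2$ and $1+\sqrt2\le\tau\le\sqrt6$. Consequently
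\begin{equation}\label{eq:num}
\tfrac23<\gamma<\tfrac34,\qquad\tau\gamma=1+\gamma,\qquad1+2\gamma\le\tau,\qquad2\tau+1\le\tau^2,\qquad\tau+1+\gamma\ge4.
\end{equation}
In both ranges, $P_i(\omega)$ implies $G_i\ge\omega^2$, and it remains true when $\omega$ is decreased.

\begin{lemma}\label{lem:inv}
Let $i\ge1$ be odd and $\vartheta\in(0,1]$. Suppose that $I_{i+1}\ge\vartheta G_i$ and $I_{i+2}\ge\vartheta G_{i+1}$. Then $P_i(\omega)$ implies $P_{i+2}(c\,\vartheta^8\omega^\tau)$.
\end{lemma}

\begin{proof}
For $s<1+\sqrt2$ this follows from Lemma~\ref{lem:alg}(c). Let $s\ge1+2\sqrt2$. By \eqref{eq:basic},
\begin{equation}\label{eq:two}
I_{i+2}\ge\vartheta I_{i+1}J_i\ge\vartheta^2G_iJ_i.
\end{equation}
All exponents of $\omega$ in (P1) and (P2) are at least one. So a factor smaller than one on a right side can be absorbed into $\omega$.

\emph{Suppose that (P1) holds.} Put $\hat\omega=\vartheta^2\omega^\tau$. Then $J_i^2\ge\hat\omega^\gamma$ and $I_{i+1}\ge\hat\omega^\gamma$, and \eqref{eq:two} gives $I_{i+2}\ge\hat\omega$. Apply Lemma~\ref{lem:alg}(a) with $B=H^2=\hat\omega^\gamma$.

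If $G_{i+2}\ge c\hat\omega^{2\gamma}$, then (P2) holds at $i+2$ for $c\hat\omega$. Otherwise $J_{i+2}\ge c\hat\omega^\gamma$, and \eqref{eq:basic} gives $G_{i+2}\ge c\hat\omega^{1+\gamma}$. Since $2\gamma\le1+\gamma$ and $1+2\gamma\le\tau$, (P1) holds at $i+2$ for $c\hat\omega$.

\emph{Suppose that (P2) holds.} Put $H=\vartheta^2\omega$, $B=H^{2\gamma}$ and $\hat\omega=H^\tau$. The hypotheses of Lemma~\ref{lem:alg}(b) are satisfied, and \eqref{eq:two} gives $I_{i+2}\ge H^{1+2\gamma}\ge\hat\omega$. By \eqref{eq:num},
\[
\hat\omega^{1+\gamma}=H^{\tau+1+\gamma}\le H^4,\qquad\hat\omega^\tau=H^{s+2},\qquad\hat\omega^{2\gamma}=BH^2.
\]

In case (b1) we have $J_{i+2}\ge cH^{\tau-\gamma}$. For $s<4$ this holds because $3\gamma<\tau$. For $s=4$ it holds because $\gamma=(\sqrt6+1)/5$, so that $4\gamma-1=\tau-\gamma$. Then \eqref{eq:basic} gives $G_{i+2}\ge cH^{\tau+1+\gamma}$. Since $2(\tau-\gamma)\le4$ and $2\tau+1\le s+2$, (P1) holds at $i+2$ for $c\hat\omega$.

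In case (b2), (P2) holds at $i+2$ for $c\hat\omega$.

In case (b4), $J_{i+2}\ge I_{i+2}\ge c\vartheta H^2$, and so $G_{i+2}\ge c\vartheta^2H^4$. Thus in both (b3) and (b4) we have $J_{i+2}\ge c\vartheta H^2$ and $G_{i+2}\ge c\vartheta^2H^s$. Hence (P1) holds at $i+2$ for $c\vartheta^3\hat\omega$.

In every case $\hat\omega\ge\vartheta^5\omega^\tau$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:lower}]
For $f=\tilde f\circ\varphi$, the value or derivative of $f$ at $p$ is determined by that of $\tilde f$ at $\varphi(p)$. So the algorithm induces a rule as in Lemma~\ref{lem:adv}. If it begins with a derivative, we insert an unused value query first. In either case we may take $y_{2k+1}=\varphi(p_k)$ and $y_{2k}=0$.

Let $\tilde f$ and $z$ be given by Lemma~\ref{lem:adv}, and put $g=\tilde f-\id$. Since $g$ is $\frac12$-Lipschitz, $z$ is the only zero of $\tilde f$, and $\D\tilde f(z)$ is invertible. For small $\eta_0$, the norm bound on $g$ and assertion (i) follow.

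We claim that, for a sufficiently large $\Lambda$, the property $P_{2k+1}(\exp(-\Lambda T^k))$ holds for all $k$. It holds for $k=0$ because $I_1,G_1>0$. Take $\Lambda$ so large that the factor in \eqref{eq:adv} satisfies $c\,10^{-j}\ge\exp(-\Lambda T^{j/2})$ for all $j\ge0$.

Assume the claim up to $k$. For $0\le j\le2k+1$ we have $G_{j-1}\ge G_{2\lfloor j/2\rfloor+1}\ge\exp(-2\Lambda T^{j/2})$. So \eqref{eq:adv} gives
\[
I_j\ge\exp(-3\Lambda T^{j/2})\,I_{j-n}.
\]
From $T\ge49\,T^{(3-n)/2}$ we get $T^{n/2}\ge2$. Iterating the last inequality therefore gives $I_j\ge c\exp(-6\Lambda T^{j/2})$ for all integers $j\le2k+1$. By \eqref{eq:adv} again, Lemma~\ref{lem:inv} applies at $i=2k+1$ with
\[
\vartheta=c\,100^{-k}\exp\big(-6\Lambda T^{k+(3-n)/2}\big).
\]
It yields $P_{2k+3}(\omega')$, where
\[
\ln(1/\omega')\le\Lambda T^k\big(\tau+48\,T^{(3-n)/2}\big)+C(k+1).
\]
Now $\tau+48\,T^{(3-n)/2}<T$, and $C$ does not depend on $\Lambda$ or $k$. If $\Lambda$ is large, the right side is at most $\Lambda T^{k+1}$ for every $k$. This proves the claim.

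The first inequality in \eqref{eq:adv} now gives $\|\varphi(p_k)-z\|\ge\exp(-3\Lambda T^{k+1/2})$. Since $S=\varphi^{-1}(z)$ and $\varphi$ is Lipschitz continuous, (ii) follows.
\end{proof}

As $n\to\infty$, the number $T$ tends to $\tau(s)$ exponentially fast. In particular, the case $s=2$ shows that more smoothness than is assumed in \cite{LSYZ} is necessary for any order above two that holds in all dimensions.

\section{Application}\label{sec:app}

\begin{example}[KKT Conditions]
Consider minimizing $\mathbf f(p)$ over $\M$ subject to $\mathbf g(p)\le0$, where $\mathbf f\colon\M\to\R$ and $\mathbf g\colon\M\to\R^l$ are of class $C^5$. Let $(\bar p,\bar y)$ be a KKT pair, and let $E_1,\ldots,E_n$ be the coordinate fields of a chart around $\bar p$. Put $\mathcal L_y=\mathbf f+\langle y,\mathbf g\rangle$. As in \cite{LSYZ}, the KKT system is locally a generalized equation on $\M\times\R^l$. One may take
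\[
f(p,y)=\big(\D\mathcal L_y(p)[E_1],\ldots,\D\mathcal L_y(p)[E_n],\,-\mathbf g(p)\big),\qquad F(p,y)=\{0\}\times N_{\R^l_+}(y),
\]
where $N_{\R^l_+}$ is the normal cone mapping. In the chart this is a Euclidean KKT system.

Assume the second-order sufficient condition: the Hessian of $\mathcal L_{\bar y}$ at $\bar p$ is positive on nonzero critical directions. No constraint qualification is assumed. Then every solution near $(\bar p,\bar y)$ of $f+F\ni u$, with $u$ small, lies within $O(\|u\|)$ of the set of KKT pairs \cite{HG,Fischer}. So $f+F$ is metrically subregular, and Theorem~\ref{teo:II} gives the order $\sqrt6$.

If the multiplier is not unique, then $f+F$ is not metrically regular at $(\bar p,\bar y)$. Indeed, for variational inequalities over polyhedra, metric regularity implies strong regularity and hence local uniqueness \cite{DR96}. The convergence theorems of \cite{LSYZ} do not apply in that case.
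\end{example}

\section{Conclusion}\label{sec:con}

With one value and one derivative per iteration, metrically subregular generalized equations on Riemannian manifolds can be solved with the order $\tau(s)$ in \eqref{eq:tau}, which equals $\sqrt6$ for smooth data. No alternating algorithm has a higher order in all dimensions.

Theorem~\ref{teo:lower} does not determine the exact optimal order in a fixed dimension. It also does not cover randomized algorithms, or schedules in which values and derivatives do not alternate. We leave these questions open.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:geo}
Let $\kappa>1$ and $\mu>0$. There are $\Delta,r_0>0$ such that, for all $p\in\mathcal B_{r_0}[\bar p]$, the image of $\{\|v\|\le\Delta\}$ under $\rho_p$ contains $\mathcal B_{r_0}[\bar p]$, and for $\|v\|,\|w\|\le\Delta$,
\begin{gather*}
\kappa^{-1}\|v-w\|\le d(\rho_p(v),\rho_p(w))\le\kappa\|v-w\|,\\
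\|\D\rho_p(v)^{-1}\|\le\kappa,\qquad\|\D f_p(v)-\D f_p(w)\|\le\mu/4.
\end{gather*}
\end{lemma}

\begin{proof}
Use normal coordinates $x$ at $\bar p$, and a smooth orthonormal frame that agrees with the coordinate frame at $\bar p$. The retraction becomes a smooth map $\tilde\rho(x,v)$ with $\tilde\rho(x,0)=x$ and $\partial_v\tilde\rho(0,0)=\id$. The ratio of Riemannian to coordinate distances tends to one as the neighborhood of $\bar p$ shrinks, and $(p,v)\mapsto\D f_p(v)$ is continuous. This gives the inequalities for small $\Delta$ and $r_0$. The inverse function theorem, applied to $(x,v)\mapsto(x,\tilde\rho(x,v))$, gives the inclusion after $r_0$ is decreased.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $f$ be of class $\mathcal H^s$ near $\bar p$. There is $K$ such that, for all $p$ near $\bar p$ and all small $v,w\in\mathcal T_p\M$,
\begin{align}
\|\D f_p(v)-\D f_p(w)\|&\le K\|v-w\|^{\min\{s-1,1\}},\label{eq:Q0}\\
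\|f_p(w)-f_p(0)-\D f_p(\tfrac12w)[w]\|&\le K\|w\|^{\min\{s,3\}},\label{eq:Q1}\\
\|f_p(w)-f_p(0)-\tfrac14\big(\D f_p(0)+3\D f_p(\tfrac23w)\big)[w]\|&\le K\|w\|^{\min\{s,4\}},\label{eq:Q2}\\
\|\D f_p(w)-\tfrac32\D f_p(\tfrac23w)+\tfrac12\D f_p(0)\|&\le K\|w\|^{\min\{s-1,2\}}.\label{eq:Q3}
\end{align}
\end{lemma}

\begin{proof}
Since $\rho$ is smooth, the functions $f_p$ are bounded in $\mathcal H^s$ on a fixed small ball, uniformly for $p$ near $\bar p$. This gives \eqref{eq:Q0}.

A check on homogeneous polynomials shows that the left sides of \eqref{eq:Q1} and \eqref{eq:Q3} vanish when $f_p$ is a polynomial of degree at most two. The left side of \eqref{eq:Q2} vanishes for degree at most three. Let $s'=\min\{s,3\}$ for \eqref{eq:Q1} and \eqref{eq:Q3}, and let $s'=\min\{s,4\}$ for \eqref{eq:Q2}. Subtract from $f_p$ its Taylor polynomial of degree $\lceil s'\rceil-1$ at $0$. The remainder is $O(\|v\|^{s'})$ and its derivative is $O(\|v\|^{s'-1})$, which proves the three estimates.
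\end{proof}

\end{document}
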